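# Learning by forgetful players with few belief rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hurkens (1995) showed that players with a bounded memory learn to play a minimal curb set if they come from a population with sufficiently diverse beliefs. We determine how much diversity is needed when each individual forms his belief by giving fixed weights to past periods, and the memory may have any finite length.

For a generic $n$-player game with $m$ strategies per player, $4n\lceil\log_2 m\rceil$ weighting rules suffice. On an open set of $m\times m$ games, at least $(\log_2 m-2)/30$ rules are necessary. If no rule may weigh an older period more heavily than a more recent one, the answer becomes linear. Then $m+2$ rules suffice for a generic $m\times m$ game, while an open set of $m\times m$ games requires at least $m-6$ rules and a memory of more than $2^{m-6}$ periods. The lower bounds hold even if the rules are tailored to the payoffs.

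## 1 Introduction

A curb set (Basu and Weibull (1991)) is a product set of strategies that no player wants to leave as long as he believes that the others stay in it. Hurkens (1995) gave the minimal curb sets a dynamic foundation. In his model individuals are drawn from a population, remember the last $K$ periods, and best respond to some belief about the strategies used in those periods. If $K$ is large enough, play enters a minimal curb set and stays there.

This result uses a great variety of beliefs. In its sampling interpretation, every combination of draws from the memory has positive probability. The processes of Young (1993, 1998) and Aurell and Karreskog (2020) also allow every sample. Hurkens notes that one individual per strategy is enough, if that individual plays his strategy whenever some admissible belief justifies it. Such an individual, however, fits his belief to the strategy he favours. At the other extreme, players who all use the same weighted average of past play may cycle forever (Shapley (1964), Benaïm, Hofbauer and Hopkins (2009)).

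We ask how far the diversity can be reduced when every individual has a fixed *rule*, that is, a fixed vector of weights on past periods. Cournot expectations, moving averages, truncated discounting and fixed samples are all rules. We put no bound on the memory and count the rules in the population. To our knowledge this number has not been studied.

We obtain two answers. With arbitrary weights and a fixed number of players, the worst case over generic games with $m$ strategies per player is of order $\log m$. Logarithmically many samples can therefore replace the set of all samples, at the price of a longer memory. But no bounded number of rules is enough, whatever the memory.

Most rules used in economics are *monotone*: a recent period counts at least as much as an older one. For monotone rules the worst case over generic $m\times m$ games lies between $m-6$ and $m+2$. Moreover, a population of monotone rules may need a memory exponential in $m$, however many rules it contains. Hurkens' process needs at most $3m-1$ periods in the same games.

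The logarithmic upper bound borrows from the theory of rewriting codes. We store symbols as modular sums, as Rivest and Shamir (1982) do. We recover a position in a graph from an earlier position and the steps taken since, as in the trajectory codes of Jiang, Langberg, Schwartz and Bruck (2013). Those authors also obtain impossibility results by counting multisets of increments. Our logarithmic lower bound ends with such a count, but it needs a further argument because one rule may use arbitrarily many periods.

Section 2 fixes notation and Section 3 defines the process. Section 4 proves the logarithmic bounds. Section 5 treats monotone rules and games with many players. Section 6 contains some final comments.

## 2 Preliminaries

Let $G$ be a finite game with $n\ge2$ players, strategy sets $S_i$, and $S=\prod_iS_i$. We regard the $S_i$ as disjoint, so that a strategy identifies its owner. A *belief* of player $i$ is an element of $\prod_{j\ne i}\Delta(S_j)$. It is a belief *on* the product set $X$ if it lies in $\prod_{j\neq i}\Delta(X_j)$. It is an *$L$-grid belief* if all its marginal probabilities are multiples of $1/L$.

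**Definition 1.** *A non-empty product set $C\subset S$ is a curb set if, for each $i$, all best replies of $i$ to beliefs on $C$ lie in $C_i$. It is an $L$-curb set if this holds for all $L$-grid beliefs on $C$.*

The second notion appears in Aurell and Karreskog (2020). A non-empty intersection of curb sets is a curb set, so distinct minimal curb sets are disjoint. The same holds for $L$-curb sets.

We call $G$ *generic* if it has the following two properties.

(a) For every product set $X$, a best reply to some belief on $X$ is the unique best reply to some belief on $X$.

(b) For every $q\le|S|$, every $q$-grid belief has a unique best reply.

We call $L$ *fine* for $G$ if, for every product set $X$, every best reply to a belief on $X$ is the unique best reply to an $L$-grid belief on $X$. For fine $L$, the $L$-curb sets are exactly the curb sets.

**Lemma 1.** *All games outside a closed null set of payoffs are generic. In a generic game all sufficiently large $L$ are fine.*

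**Proof.** Fix $X$ and $c\in S_i$, where $|S_i|\geq 2$. Put
$$g=\max_{\mu}\min_{c'\ne c}\,[u_i(c,\mu)-u_i(c',\mu)],$$
where $\mu$ ranges over the beliefs on $X$. The number $g$ is continuous in the payoffs, and adding a constant to all payoffs of $c$ adds that constant to $g$. Hence $\{g=0\}$ is closed and, by Fubini's theorem, null. Property (a) holds outside finitely many such sets. Property (b) holds outside finitely many hyperplanes. The last claim follows because a unique best reply remains unique at nearby beliefs. □

Two observations will be used in the examples. First, if a strategy is not a best reply to any belief in a given compact set, this remains true after a small change of payoffs. Second, a game can be *padded* with strictly dominated strategies, or with players who have a strictly dominant strategy. Apart from the constant choices of the new players, this changes neither the minimal curb sets nor the plays that start without dominated strategies.

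## 3 The learning process

A *rule* is a probability distribution $w=(w_1,w_2,\dots)$ with finite support on the positive integers, which we call *lags*. Let $s(t)$ be the profile played at date $t$. A player who uses $w$ at date $t$ believes that his opponents choose independently, and that opponent $j$ plays $c$ with probability
$$\sum_{\ell:\ s_j(t-\ell)=c}w_\ell .$$
We write $\delta_\ell$ for the rule with all weight on lag $\ell$. An *$L$-sample* is a rule whose weights are multiples of $1/L$. It corresponds to one combination of $L$ draws with replacement.

A *population* is a finite set $\mathcal W$ of rules. Its *memory* $K$ is the largest lag that they use. At each date $t\ge1$ every player draws a rule from $\mathcal W$ and plays a best reply to the resulting belief. Every combination of rules and best replies has positive probability, and these probabilities do not depend on the date. This defines a Markov chain on the set $S^K$ of histories. The initial history occupies the dates $1-K,\dots,0$.

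An *ergodic set* is a minimal non-empty set of histories that the chain cannot leave. The chain enters an ergodic set with probability one.

**Definition 2.** *The population learns $G$ if every ergodic set lies in $C^K$ for some minimal curb set $C$, and each such $C^K$ contains exactly one ergodic set. It $L$-learns $G$ if the same holds for the minimal $L$-curb sets.*

This is the conclusion of Hurkens' main theorem. Our lower bounds show that, from a suitable initial history, no feasible play reaches a minimal curb set. They therefore apply to any way of drawing the rules, including one in which different players have access to different rules.

Fix a map $f:S\to S$ such that $f_i(s)$ is a best reply to $s_{-i}$ for all $i$. Iterating $f$ from any profile leads to a cycle.

**Lemma 2.** *Let $\delta_1\in\mathcal W$. Suppose that for every initial history there is a curb set $D$ such that each $s\in D$ is played at some date with positive probability. Then $\mathcal W$ learns $G$. If all rules are $L$-samples, the same statement holds for $L$-curb sets and $L$-learning.*

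**Proof.** Let $C$ be a minimal curb set, or a minimal $L$-curb set in the second case. The chain cannot leave $C^K$, so $C^K$ contains an ergodic set. Fix $s_C\in C$ and put $h_C=(f(s_C),\dots,f^K(s_C))\in C^K$.

Every $D$ contains some minimal $C$. After $s_C$ has been played, $K$ uses of $\delta_1$ lead to $h_C$. Thus every ergodic set contains some $h_C$, and so lies in $C^K$. The sets $C^K$ are disjoint, so an ergodic set in $C^K$ contains $h_C$ itself and is unique. □

## 4 Ergodic sets

**Theorem 1.** *For all $n,m\ge2$ and $L\ge1$ there is a population of at most $4n\lceil\log_2m\rceil$ $L$-samples that $L$-learns every $n$-player game with at most $m$ strategies per player. In particular, it learns every such game for which $L$ is fine.*

**Theorem 2.** *For every $m\ge5$ there is a non-empty open set of $m\times m$ games with the following properties. The only minimal curb set is a strict equilibrium, and any population that learns the game has at least $(\log_2m-2)/30$ rules.*

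Let $d(n,m)$ be the least $d$ such that almost every $n$-player game with $m$ strategies per player is learned by some population of at most $d$ rules. Lemma 1 and padding give

**Corollary 1.** *For $n\geq2$ and $m\ge5$,*
$$\frac{\log_2m-2}{30}\le d(n,m)\le4n\lceil\log_2m\rceil .$$

Both theorems come from reasoning backwards in time. For a strategy to be played today, certain strategies must have been played at the sampled dates. Those make demands on earlier dates, and so on. The demands form a tree, but lags commute: going back $\ell$ and then $\ell'$ periods leads to the same date as going back $\ell'$ and then $\ell$. Different branches may thus make conflicting demands on one date. Additional rules are needed to keep such branches apart.

### 4.1 A small population that learns

**Proof of Theorem 1.** Put
$$p=\lceil\log_2m\rceil,\quad P=2p-1,\quad M=2nL,\quad B=nmM,\quad Q=2m^n.$$
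For $\phi\in\{1,\dots,P\}$ and $g\in\{0,\dots,2n-1\}$, let $w^{\phi,g}$ be uniform on the $L$ lags
$$Q(1+zB^\phi),\qquad 0\le z<M,\quad z\equiv g\pmod{2n}.$$
The population consists of these rules together with $\delta_1$ and $\delta_2$. It has at most $2nP+2\le4np$ members.

Fix a game and an initial history. Let $O$ be the cycle of $f$ reached from $s(0)$, and let $D^0$ be the smallest product set containing $O$. Obtain $D^{r+1}$ from $D^r$ by adding, for each player, all best replies to $L$-grid beliefs on $D^r$. The sequence stops at an $L$-curb set $D$. The *rank* of $c\in D_i$ is the least $r$ with $c\in D_i^r$. It is at most $n(m-1)$.

Fix $s^*\in D$. By Lemma 2 it suffices to construct a feasible play in which $s^*$ occurs.

*Step 1: the demands.* For each $c\in D_i$ choose profiles $y(c,0),\dots,y(c,L-1)\in D_{-i}$ such that $c$ is a best reply to the product of their empirical marginals. We choose them as follows.

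- If $c$ has rank $r\geq1$, take them in $D^{r-1}_{-i}$.
- If $c$ has rank $0$, choose $x(c)\in O$ with $f_i(x(c))=c$, and put $y(c,j)=x_{-i}(c)$ for all $j$.

A *branch* is a sequence $\beta=(i_1,j_1,\dots,i_k,j_k)$, $k\ge0$, of players $i_a$ and indices $j_a\in\{0,\dots,L-1\}$, with $i_{a+1}\ne i_a$. Its strategies are
$$c_1=s^*_{i_1},\qquad c_{a+1}=y_{i_{a+1}}(c_a,j_a),$$
and we require that $c_1,\dots,c_{k-1}$ have positive rank. Ranks decrease along a branch, so $k<nm$.

*Step 2: a date for each branch.* Label each player's strategies by distinct strings of $p$ bits. Cut the indices $1,2,\dots$ into consecutive blocks of length $p$. If $a$ is the $q$-th index of its block and $a'$ is the first, let $\gamma_a$ be the $q$-th bit of $c_{a'}$. Define the *record*
$$\rho_a=2nj_a+2(i_a-1)+\gamma_a\in\{0,\dots,M-1\},$$
and put $\rho_a=0$ for $a\le0$. For $a\ge 1$ the record determines $(i_a,j_a,\gamma_a)$.

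Let $z_a\in\{0,\dots,M-1\}$ be congruent to $\rho_a-\rho_{a-P}$ modulo $M$. Let $\phi(a)\in\{1,\dots,P\}$ be congruent to $a$ modulo $P$. Put
$$\Lambda(\beta)=\sum_{a=1}^k\big(1+z_aB^{\phi(a)}\big),\qquad t(\beta)=T-Q\Lambda(\beta),$$
where $T$ is a multiple of $Q$ so large that all $t(\beta)\ge2Q$. These dates have two properties.

(A) *The date $t(\beta)$ determines $k$ and, if $k\ge1$, the pair $(c_k,j_k)$.*

Write $\Lambda(\beta)$ in base $B$. Since $k<nm$ and $z_a<M$, no carries occur. The units digit is $k$, and the digit of $B^\phi$ is the sum of the $z_a$ with $\phi(a)=\phi$. Modulo $M$ this sum telescopes to $\rho_a$ for the last such $a$. So the last $\min(k,P)$ records are known.

If $k\le P$, this gives the whole branch. Otherwise the last $2p-1$ indices contain a complete block. Its records give the owner and the bits of the strategy at its first index. The recursion of Step 1 then gives $c_k$.

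(B) *Suppose that $\beta$ can be extended by player $i$. Then the $L$ numbers $t(\beta)-t(\beta,i,j)$, $0\le j<L$, are the lags of one rule $w^{\phi,g}$.*

Neither $\gamma_{k+1}$ nor $\rho_{k+1-P}$ depends on $j$. As $j$ varies, $z_{k+1}$ therefore runs through one residue class modulo $2n$ in $\{0,\dots,M-1\}$.

*Step 3: play between multiples of $Q$.* Let everybody use $\delta_1$ and follow $f$ until date $Q-1$. Then $s(Q-1)\in O$.

Suppose that $t$ is a multiple of $Q$ and $s(t-1)\in O$. For any $N$ with $Q/2\le N\le Q-1$, we can go from date $t-1$ to date $t+Q-1$ in $N$ jumps of length $1$ or $2$, the first of length $2$. At the end of a jump of length $\ell$, let everybody use $\delta_\ell$ and follow $f$. Then $s(t+Q-1)=f^N(s(t-1))$, whatever is played at date $t$ and at the other skipped dates.

There are $m^n\ge|O|$ consecutive values of $N$. So at each of the dates $2Q-1,3Q-1,\dots$ we can produce any element of $O$ that we like, regardless of play at the multiples of $Q$.

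*Step 4: play at multiples of $Q$.* We arrange that $s(T)=s^*$ and that, for every non-empty branch,
$$s_{-i_k}(t(\beta))=y(c_k,j_k).\tag{4.1}$$
By (A), branches with the same date make the same demand. We proceed forwards in time, choosing one branch $\beta$ for each such date.

If $\beta$ is non-empty and $c_k$ has rank $0$, use Step 3 to produce the predecessor of $x(c_k)$ in $O$ at date $t(\beta)-1$. Then $\delta_1$ produces $x(c_k)$ at date $t(\beta)$, which gives (4.1).

Otherwise, let every player $i$ by whom $\beta$ can be extended use the rule from (B). By (4.1) at earlier dates, he observes $y(c_{k+1},0),\dots,y(c_{k+1},L-1)$, where $c_{k+1}$ is the strategy demanded of him. So he can play $c_{k+1}$. This gives (4.1), or $s(T)=s^*$ if $\beta$ is empty. All choices left unspecified can be made with $\delta_1$. □

### 4.2 Games that need many rules

Let $k\geq1$. We consider binary words of length at most $k$. The empty word is $e$, words of length $k$ are *leaves*, and the other words are *inner*. Put $\theta=0.485$ and $\varepsilon=1-2\theta=0.03$.

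**Lemma 3.** *Let $\mathcal W$ consist of $d$ rules. For each word $v$ let $A_v$ be a set of integers, with $A_e\ne\emptyset$ and with disjoint sets for distinct words of equal length. Suppose that for each inner $v$ and each $t\in A_v$, some rule $w^{v,t}\in\mathcal W$ gives weight at least $\theta$ to each of the sets*
$$E_b=\{\ell: t-\ell\in A_{vb}\},\qquad b=0,1.$$
*Then $k\le30d$.*

**Proof.** For each rule $w$ draw an infinite sequence of pairs of lags. All lags are independent, and those of $w$ have law $w$. Fix $T\in A_e$. Using the same draws for all words, we attempt for each word $v$ a walk from $T$ to $A_v$. During a walk, each rule may hold one *spare* lag. Initially there are none.

Suppose that the walk for an inner word $v$ has reached $t\in A_v$, and let $w=w^{v,t}$. The walk for $vb$ continues it as follows.

- If $w$ holds a spare, use it, provided that it lies in $E_b$.
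- If $w$ holds no spare, open the next pair $(\ell,\ell')$ of $w$. If $\ell\in E_b$, use $\ell$ and keep $\ell'$ as the spare. If $\ell\in E_{1-b}$ and $\ell'\in E_b$, use $\ell'$ and keep $\ell$.

Using a lag means subtracting it from the date. In all other cases the walk fails, as do its continuations.

*Many walks succeed.* Along a walk, reveal only which cases occurred and the values of the lags used. This information is a product event in the drawn lags. Conditional on it, unopened pairs have their original law. A spare of $w$ has law $w(\cdot\mid F)$, where $F$ is either the set of all lags or the set $E_{1-b}$ from the step at which its pair was opened. Give this spare the value $\alpha=1-\varepsilon/w(F)\in(0,1)$.

Put $Y_v=0$ if the walk for $v$ fails. Otherwise let $Y_v$ be the product of the values of the spares held at its end, divided by $1.38^N$, where $N$ is the number of pairs opened. We claim that, conditional on the information revealed by a successful walk for an inner word $v$,
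$$\mathbb E[Y_{v0}+Y_{v1}]\ge Y_v.\tag{4.2}$$

If $w$ holds a spare of value $\alpha$, that spare lies in $E_0\cup E_1$ with probability at least $\alpha$, because $w(E_0\cup E_1)\ge1-\varepsilon$. Using it divides $Y_v$ by $\alpha$. This gives (4.2).

If $w$ holds no spare, put $p_b=w(E_b)$. The left side of (4.2) is then $Y_v/1.38$ times
$$\sum_{b}\Big[p_b(1-\varepsilon)+p_{1-b}\,p_b\Big(1-\frac{\varepsilon}{p_{1-b}}\Big)\Big]\ \ge\ 2\theta(1+\theta-2\varepsilon)\ >\ 1.38 .$$
So (4.2) holds in this case too.

Since $Y_e=1$, the sum of the $Y_v$ over all leaves has expectation at least $1$. A successful walk to a leaf opens at least $k/2$ pairs, so it has $Y_v\le1.38^{-k/2}$. Hence, for some outcome of the draws, at least $1.38^{k/2}$ leaves have successful walks. Fix such an outcome.

*There are few endpoints.* Successful walks to different leaves end at different dates, so they use different subsets of the drawn lags. From each rule a walk uses an initial segment of complete pairs, and possibly one of the two lags in the next pair. It uses $k$ lags in all. The number of such subsets is the coefficient of $x^k$ in $\big((1+2x)/(1-x^2)\big)^d$. Therefore
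$$1.38^{k/2}x^k\le\Big(\frac{1+2x}{1-x^2}\Big)^d\qquad(0<x<1).$$
Taking $x=0.97$ gives $1.1394^k\le50^d$. As $1.1394^{30}>50$, we get $k\le30d$. □

**Proof of Theorem 2.** Let $k$ be the largest integer with $2^{k+1}+1\le m$. Then $k\ge\log_2m-2$. By padding, it suffices to use $2^{k+1}+1$ strategies.

Each player's strategies are the words of length at most $k$ and two further strategies $a_0,a_1$. List the leaves as $z_1,\dots,z_{2^k}$. Both players have the payoffs in Figure 1.

| Strategy | Payoff | Payoff otherwise |
|---|---|---|
| $e$ | $51$ against the words $0$ and $1$; $101$ against $e$ | $-50$ |
| inner $v\ne e$ | $51$ against $v0$ and $v1$ | $-50$ |
| $z_1$ | $101$ against $a_0$ and $a_1$ | $0$ |
| $z_j$, $j>1$ | $101$ against $z_{j-1}$ | $0$ |
| $a_b$ | $100$ against words ending in $b$ | $0$ |

Figure 1.

Consider any game in which each payoff differs from the one in Figure 1 by less than $1/4$. The profile $(e,e)$ is a strict equilibrium.

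From any strategy other than $e$, successive best replies lead into the cycle
$$z_1\to z_2\to\dots\to z_{2^k}\to a_b\to z_1,$$
where $b$ is the last bit of $z_{2^k}$. The cycle has odd length, so a curb set other than $\{(e,e)\}$ contains all leaves for both players.

In Figure 1, an inner word $v$ earns $51$ against the even mixture of $v0$ and $v1$, and every other strategy earns at most $50.5$. So $v$ is the unique best reply to this mixture, also after the perturbation. By induction the curb set contains all words for both players. Hence $\{(e,e)\}$ is the only minimal curb set.

Now suppose that an inner word $v$ is a best reply to a belief $\mu$ with $\mu(e)=0$. Put $p_b=\mu(vb)$ and $\eta=1-p_0-p_1$. Comparing $v$ with $a_{1-b}$ gives
$$51(1-\eta)-50\eta+\tfrac12\ \ge\ 100(1-\eta-p_b).$$
Hence $100p_b\ge48.5+\eta$, and so $p_b\ge\theta$ for both $b$.

Let a population of $d$ rules learn the game, and start from the history in which only $z_1$ is played. Some feasible play has a first date $T$ at which a player, say player 1, chooses $e$. Let $A_v$ be the set of dates $t\le T$ at which $v$ is played by player 1 if $v$ has even length, and by player 2 if $v$ has odd length.

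For inner $v$, each $t\in A_v$ is positive. So $v$ was chosen at $t$ as a best reply, and the belief gave no weight to $e$. The rule used there satisfies the hypothesis of Lemma 3. Thus $d\ge k/30$. □

The proof also shows that $\{(e,e)\}$ is the only minimal $2$-curb set. By Theorem 1, these games are learned by $8\lceil\log_2m\rceil$ samples of size two. Larger samples and arbitrary weights can save at most a constant factor.

## 5 Two variations

### 5.1 Players who favour the recent past

A rule is *monotone* if $w_1\ge w_2\ge\cdots$. The simplest monotone rule is the *window* $U_N$, which is uniform on $\{1,\dots,N\}$.

**Theorem 3.** *For every $m\ge7$ there is a non-empty open set of $m\times m$ games with the following properties. The only minimal curb set is a strict equilibrium. Any population of monotone rules that learns the game has at least $m-6$ rules and memory $K>3\cdot2^{m-6}$.*

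**Theorem 4.** *Every generic two-player game in which player 1 has $m$ strategies is learned by some population of at most $m+2$ windows.*

Define $d^{\rm mon}(m)$ like $d(2,m)$, but with monotone rules only.

**Corollary 2.** *For $m\ge7$, we have $m-6\le d^{\rm mon}(m)\le m+2$.*

The intuition is that an individual with a long window changes his mind slowly. He can hold one strategy fixed while faster individuals adjust to it, so one time scale per strategy is enough. In the games of Theorem 3, nearly every strategy of a player requires a new time scale.

**Proof of Theorem 3.** Put $k=m-6$. The strategies are

- $e_1,\ a_1,a_2,a_3,\ c_2,c_4,\dots,c_{2k}$ for player 1, and
- $e_2,\ x_1,x_2,x_3,\ b_1,b_2,b_3,\ c_3,c_5,\dots,c_{2k-1}$ for player 2.

Player 2 has $m$ strategies, and player 1 has $m$ after padding. We write $c_{2k+1}=b_1$ and $a_0=a_3$. Figure 2 gives the payoff of each strategy to its owner.

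| Strategy | Payoff | Payoff otherwise |
|---|---|---|
| $a_j$ | $30$ against $x_j$ and $b_j$ | $0$ |
| $b_j$ | $30$ against $a_{j-1}$ | $0$ |
| $c_r$, $2\le r\le2k$ | $40$ against $c_{r+1}$ | $-5000$ |
| $x_j$ | $40$ against $c_2$; $-4999$ against $a_j$ | $-5000$ |
| $e_1$ | $11$ against each $x_j$; $40$ against $e_2$ | $-5000$ |
| $e_2$ | $40$ against $e_1$ | $-5000$ |

Figure 2.

*Step 1: best replies.* The profile $(e_1,e_2)$ is a strict equilibrium. From any strategy other than $e_1$ and $e_2$, successive best replies lead to $b_1$. So any other curb set contains $b_1$, then $c_{2k},\dots,c_2$, and then some $x_j$. We can continue as follows.

- It contains $a_1$, the unique best reply to $0.9\,b_1+0.1\,x_j$, and hence $b_2,a_2,b_3,a_3$.
- It contains every $x_j$, the unique best reply to $0.999\,c_2+0.001\,a_j$.
- It contains $e_1$, the unique best reply to the even mixture of $x_1,x_2,x_3$, and hence $e_2$.

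Thus $\{(e_1,e_2)\}$ is the only minimal curb set.

The strategies $a_j$ and $b_j$ never earn less than zero. Comparison with them gives two further facts.

(i) The strategies $c_r$ ($2\le r\le 2k$), $x_j$ and $e_2$ are best replies only if the belief gives weight more than $0.99$ to $c_{r+1}$, $c_2$ and $e_1$, respectively.

(ii) If $e_1$ is a best reply to a belief with no weight on $e_2$, then $\{x_1,x_2,x_3\}$ has weight more than $0.99$, and every single strategy has weight less than $3/8$.

By the observation in Section 2, all statements of this step hold on a neighbourhood of the game. Fix a game in this neighbourhood and a population of monotone rules that learns it.

Start from the history in which only $(a_1,b_1)$ is played. Take a feasible play in which $e_1$ first occurs at date $T$. By (i), $e_2$ does not occur before $T$. Among the dates up to $T$, let $A_1$ consist of those at which some $x_j$ is played. For $2\le r\le2k+1$, let $A_r$ consist of those at which $c_r$ is played. Then
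$$A_r\cap A_{r+2}=\emptyset,\tag{5.1}$$
because these sets refer to different strategies of the same player.

If $r\le2k$ and $t\in A_r$, then $t\ge1$. We call the rule that produced the strategy in question a rule *of level $r$*. By (i), at date $t$ it gives weight more than $0.99$ to dates in $A_{r+1}$.

*Step 2: horizons.* A monotone rule is a mixture of windows:
$$w=\sum_N\pi_NU_N,\qquad \pi_N=N(w_N-w_{N+1}).$$
Its *horizon* $\sigma(w)\le K$ is the smallest median of $\pi$.

Call an interval of dates *$r$-dense* if at most a fraction $1/25$ of it lies outside $A_r$. Put $I(t,N)=\{t-N,\dots,t-1\}$. Suppose that $w$ gives weight more than $0.99$ to $A_r$ at date $t$. Then every set of lengths with $\pi$-probability at least $1/4$ contains an $N$ for which $I(t,N)$ is $r$-dense. Otherwise the weight outside $A_r$ would exceed $\frac14\cdot\frac1{25}=0.01$. In particular, there is such an $N$ with $N\le\sigma(w)$, and there is one with $N\ge\sigma(w)$.

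Consider the rule that produced $e_1$ at date $T$. The strategy played at $T-1$ has weight at least $w_1$, so $w_1<3/8$ by (ii). Since $w_1\ge(\pi_1+\pi_2)/2$, the lengths $N\ge3$ have probability more than $1/4$. Hence there is a $1$-dense interval of length at least $3$.

*Step 3: a dense interval needs a longer horizon.* We claim that if $r\le2k-1$ and $I$ is an $r$-dense interval of length $\lambda\ge3$, then some rule of level $r$ or $r+1$ has horizon greater than $2\lambda$.

Suppose not. Put $J_q=|I\setminus A_q|$, and let $q\in\{r,r+1\}$. We use the covering argument familiar from the maximal ergodic theorem. Start with $t=\max I$, and repeat the following as long as $t>\min I$.

- If $t\in A_q$, cut off a $(q+1)$-dense interval $I(t,N)$ with $N\le2\lambda$, and replace $t$ by $t-N$. Such an interval exists by Step 2.
- If $t\notin A_q$, cut off the single date $t-1$, and replace $t$ by $t-1$.

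The pieces are disjoint and cover $I\setminus\{\max I\}$. Their total length is less than $3\lambda$, and at most $J_q$ of them are of the second kind. Therefore
$$J_{q+1}\le J_q+1+3\lambda/25 .$$
Using this twice, together with (5.1) and $J_r\le\lambda/25$, we get
$$\lambda\le J_r+J_{r+2}\le2+8\lambda/25 .$$
Thus $\lambda\le50/17<3$, a contradiction.

*Step 4: iteration.* Let $\sigma>2\lambda$ be the horizon found in Step 3. By Step 2 there is an interval of length at least $\sigma$ that is $(r+1)$-dense or $(r+2)$-dense. Starting with $r=1$, we can therefore apply Step 3 at least $k$ times. We obtain rules with horizons $\sigma_1>6$ and $\sigma_{j+1}>2\sigma_j$ for $j<k$. These $k$ rules are distinct, and $K\ge\sigma_k>3\cdot2^k$. □

The argument for the curb set in Step 1 uses only $3000$-grid beliefs. By Theorem 1 and its proof, the same games are therefore learned by $8\lceil\log_2m\rceil$ samples with memory $m^{O(\log m)}$. Both lower bounds in Theorem 3 are thus due to monotonicity.

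**Proof of Theorem 4.** Let $L$ be fine. Consider the finitely many beliefs that have a unique best reply and lie on the $L$-grid or on a $q$-grid with $q\le|S|$. Choose $\eta\in(0,1)$ such that each of them keeps its unique best reply when it is moved by at most $\eta$ in total variation. Take an integer $B\ge(L+|S|+2)/\eta$, and put $N_j=LB^{m+1-j}$. The population is
$$\{U_1,\ U_L,\ U_{N_1},\dots,U_{N_m}\}.$$

Fix an initial history, and let $O$ be the cycle of $f$ reached from $s(0)$. Let $\nu_1$ be the empirical distribution of player 2's strategies on $O$. By (b) it has a unique best reply $a_1$.

Given $X_j=\{a_1,\dots,a_j\}$, let $Y_j$ be the set of player 2's best replies to beliefs on $X_j$. If $X_j\times Y_j$ is not a curb set, choose $a_{j+1}\notin X_j$ that is the unique best reply to an $L$-grid belief $\nu_{j+1}$ on $Y_j$. This procedure ends with a curb set $D=X_r\times Y_r$, where $r\le m$.

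Fix $(a,b)\in D$. We construct a play with stages $1,\dots,r$, followed by $L$ further dates and then by $(a,b)$. Stage $j\ge2$ lasts $N_j$ dates. We shall ensure the following.

(∗) *At the end of stage $j$, the empirical distribution of player 2's last $N_j$ choices is within $(L+|S|)/B$ of $\nu_j$.*

Between the end of stage $j$ and the final date there are at most
$$N_{j+1}+\dots+N_m+L=\frac{N_j-L}{B-1}\le\frac{2N_j}{B}$$
dates. So (∗) implies that player 1's belief under $U_{N_j}$ stays within $\eta$ of $\nu_j$ for the rest of the construction. Whenever he draws this rule, he plays $a_j$.

In stage 1 both players use $U_1=\delta_1$ and follow $f$, until play has spent $N_1$ dates in $O$. This gives (∗) for $j=1$.

After stage $j$, player 1 can be made to play any sequence from $X_j$. Every $y\in Y_j$ is a best reply to an $L$-grid belief on $X_j$. If player 1 plays an $L$-periodic sequence with those frequencies, then after $L$ dates player 2 can play $y$ by using $U_L$.

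Divide stage $j+1$ into $L$ blocks of equal length. Assign strategies in $Y_j$ to the blocks in the proportions $\nu_{j+1}$, and produce them in the way just described. Player 2 deviates from the assignment on at most $L^2$ dates, which is a fraction of at most $L/B$ of the stage. This gives (∗) for $j+1$.

After stage $r$, use $L$ dates in the same way to make $b$ a best reply under $U_L$. At the next date $(a,b)$ can be played. Lemma 2 completes the proof. □

### 5.2 Many players

The linear dependence on $n$ in Theorem 1 is also necessary, already with three strategies per player.

**Theorem 5.** *For $n\ge6$ and $m\ge3$, we have $d(n,m)\ge n-\lceil\log_2n\rceil-2$.*

**Proof.** By padding we may take $m=3$, with strategies $0,1,e$. Besides players 1 and 2 there are $q=\lceil\log_2n\rceil$ *copiers* and $n-q-2$ *watchers*. Give the watchers distinct patterns $y^j\in\{0,1\}^q$. The payoffs are as follows.

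- From $0$ or $1$, player 1 earns $1$ if he matches player 2, player 2 earns $1$ if he does not match player 1, and a copier earns $1$ if he matches player 1. Otherwise these choices earn $0$.
- Watcher $j$ earns $0$ from strategy $0$. From strategy $1$ he earns $1$ if the copiers play $y^j$, and $-2$ otherwise.
- Strategy $e$ earns $2$ if another player chooses $e$. For player 1 it also earns $2$ if all watchers play $1$. Otherwise it earns $-10$.

The argument below applies on a neighbourhood of this game.

Suppose that a curb set contains $e$ for no player. Then it contains $0$ and $1$ for players 1 and 2, and hence for all copiers. So it contains $1$ for all watchers, and therefore $e$ for player 1, a contradiction. A curb set that contains $e$ for one player contains it for all. Hence the strict equilibrium $(e,\dots,e)$ is the only minimal curb set.

Start from the history in which everybody plays $0$. The first player to choose $e$ must be player 1. At that date his probabilities $p_j$ that watcher $j$ plays $1$ satisfy $\prod_jp_j>4/5$. Therefore
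$$\sum_j(1-p_j)\le-\ln\prod_jp_j<1 .$$
So at some earlier date, which must be positive, all watchers played $1$. Each of them then gave probability more than $1/2$ to his own pattern. Watchers who use the same rule have the same belief about the copiers. Hence all watchers used different rules. □

## 6 Concluding remarks

Some restriction on belief formation is needed before diversity can be counted. Suppose that beliefs about recently used strategies could depend in an arbitrary way on the history and on everybody's payoffs. Then one individual per role could simply follow a shortest path of Hurkens' chain into a minimal curb set. Fixed weights exclude this, although our lower bounds still allow the weights to be chosen with full knowledge of the game.

Theorem 3 separates two ways of favouring the recent past. In Aurell and Karreskog (2020), decreasing weights govern the probabilities with which periods are sampled. Every sample remains possible, and for slow decay and rare mistakes play concentrates on minimal curb sets. If decreasing weights are instead used to form the belief directly, then in our model without mistakes, learning can require almost as many time scales as there are strategies.

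We have not determined the constant in Corollary 1. The bound $4n\lceil\log_2m\rceil$ has the right order in $m$ for fixed $n$, and in $n$ for fixed $m\ge3$. We do not know whether it has the right order when both grow.
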